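# Differential Privacy Is Almost Sample-Optimal for Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy is the main tool for reusing a dataset without overfitting it. Bassily, Nissim, Smith, Steinke, Stemmer and Ullman (STOC, 2016) proved that a private mechanism that is accurate on its sample is accurate on the population, for statistical, low-sensitivity and minimization queries. They left open how much could be gained by giving up privacy.

We show that at fixed accuracy no polynomial gain is possible, for any type of query, once the queries outnumber the samples.

1. Suppose that, over every universe, $n$ samples suffice to answer $k$ adaptively chosen queries from some family, where $n\log^4 n\le k\le n^2$. Then $n^{1+o(1)}$ samples suffice to answer all $k$ queries with the *entire interaction* $(\varepsilon,\delta)$-differentially private. Here $\delta$ is negligible, and $\varepsilon$ and the added error are arbitrarily small constants.
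2. This cannot be achieved by privatizing each query separately. There are minimization queries for which $k^{1+o(1)}$ samples suffice, but every stateless private mechanism needs $\Omega(k^{3/2})$.

The main tool is a new form of privacy accounting. It keeps a budget for every small *set* of records, and retires exhausted sets by subsampling from Shearer's measure, the extremal distribution of the Lovász Local Lemma.

## 1 Introduction

> *The first principle is that you must not fool yourself, and you are the easiest person to fool.* (Richard Feynman)

A dataset is seldom analyzed only once, and later analyses are chosen in light of earlier ones. Classical guarantees of validity fail under such reuse. Dwork et al. [DFH+15] discovered that differential privacy [DMNS06] restores them. Bassily et al. [BNS+16] sharpened this *transfer theorem* and extended it to low-sensitivity and minimization queries.

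Privacy appears to ask for much more than validity does. It protects every record of every dataset, whereas overfitting is an average effect on a random sample. Bassily et al. observed that the private algorithms they used were already optimal, so that further progress would need a weaker stability notion or a different method.

Matching lower bounds have since been proved for particular families, chiefly statistical queries, by fingerprinting arguments [HU14, SU15, NSS+18, LT24]. For statistical queries, Gribelyuk et al. [GLL+26] recently determined the dependence on the accuracy as well. Weaker stability notions that imply generalization are known [FS18], including a distribution-dependent one that is also necessary [LS19]. For a single task, privacy is equivalent to replicability up to a quadratic change in sample size [GKM21, BGH+23]. None of these results says whether, for a general family of queries, the best private mechanism is as good as the best mechanism. We answer this question.

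### 1.1 Overview of Results

**A Converse with No Polynomial Loss.** A *query type* is a statistical task, such as estimating a mean or minimizing a loss. A query applies the task to features of the records chosen by the analyst. The *order* of a type is, roughly, the number of records that its loss examines jointly. It is zero for statistical queries and for ordinary risk minimization. Section 2 gives the definitions.

**Theorem 1.1 (Main Theorem).** *Fix $\varepsilon,\eta\in(0,1/2]$. Let $n$ be large, let $n\log^4n\le k\le n^2$, and let $\mathcal T$ be any family of query types of order at most $n$. Suppose that $n$ samples suffice for $k$ adaptive queries from $\mathcal T$ at accuracy $\alpha$. Then there is a mechanism with*
$$N=n^{1+O(1/\log\log n)}$$
*samples that is $(\varepsilon,\delta)$-differentially private and $(\alpha+\eta,\delta)$-accurate on its sample for $k$ adaptive queries from $\mathcal T$, where $\delta=n^{-\log n}$.*

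The given mechanism need only be accurate on the population with probability $2/3$. The new one satisfies the hypotheses of the transfer theorem. In this range, the adaptive and private sample complexities therefore agree up to a factor $n^{o(1)}$ and a small change in accuracy. In particular, every privacy lower bound for $k$ queries, however it is proved, yields a lower bound for adaptive data analysis.

The small value of $\delta$ matters. Running a mechanism on a random subsample makes it $(0,\delta)$-private, but requires $n/\delta$ samples.

**Private Composition of Replicable Algorithms.** Suppose each task has a replicable algorithm [ILPS22] that uses $R$ samples. The known conversion to privacy [GKM21, BGH+23], followed by composition [DRV10], answers $k$ queries with $\tilde O(R\sqrt k)$ samples. Our mechanism uses $(R+\sqr{}\!kR)^{1+o(1)}$ samples in the sense of Corollary 5.2, that is, about $R+(kR)^{1/2}$.

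**Composition Is Not Enough.** A mechanism is *stateless* if it answers each query by an independent run of one algorithm.

**Theorem 1.2.** *For every large $k$ there is a type of minimization query with the following property, at an absolute constant accuracy. A private mechanism answers $k$ adaptive queries with $k^{1+o(1)}$ samples, but every stateless $(1,1/10)$-private mechanism needs $k^{3/2}/10$ samples.*

So no conversion that works one query at a time can prove Theorem 1.1.

| Starting point | By earlier methods | This work |
|---|---|---|
| Any accurate mechanism with $n$ samples, $k\gg n$ | $n/\delta$ | $n^{1+o(1)}$ |
| Replicable algorithms with $R$ samples | $\tilde O(R\sqrt k)$ | $(R+\sqrt{kR})^{1+o(1)}$ |
| The type in Theorem 1.2 | $\Omega(k^{3/2})$ if stateless | $k^{1+o(1)}$ |

*Table 1: Samples used to answer $k$ adaptive queries privately.*

### 1.2 Overview of Techniques

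A transcript can reveal only $\tilde O(n)$ bits about which members of a small population were sampled. An accurate mechanism must therefore answer a typical query in a way that barely depends on its sample. This gives an algorithm for one query on which the *total* squared influence of all records is $\tilde O(n/k)$. Over $k$ queries, the average record has influence $\tilde O(1)$.

Privacy requires such a bound for every record. The natural remedy is to drop a record when its budget is spent, as in individual privacy filters [FZ21, KMS21]. Those filters charge each record an amount determined by that record and the transcript. Here its influence depends on the other records too. One record can cause a second to be dropped, which changes the influence of a third, and so on.

To stop this cascade we track the interaction of every set of at most $r$ records, and we *ban* a set when its budget is spent. Its members remain in use, but never all appear in the same subsample. Drawing the subsample from Shearer's measure [She85, SS05] has two exact consequences. The interaction of a banned set vanishes, and deleting a record does not change how the other records are sampled. Budgets shrink quickly with the size of the set, so one record has little effect on the counters of sets that do not contain it. A noisy banning rule hides that effect.

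**Optimality.** Some assumption that $k$ is large is necessary. Sample splitting answers $k$ approximate median queries with $O(k\log k)$ samples over any ordered domain. With $\delta\le 1/(50N^2)$, even one private median needs a sample size that grows with the domain [BNSV15]. We do not know whether $n^{o(1)}$ can be reduced to a polylogarithmic factor. Our results concern unrestricted universes and do not give a tight dependence on $\eta$ or $\varepsilon$.

**Computational Complexity.** Our reductions are information-theoretic, and the resulting mechanisms need not be efficient.

## 2 Preliminaries

### 2.1 Queries

Write $\hat z$ for the empirical distribution of a tuple $z$. A *query type of order $a$* consists of finite sets $Z,Y$ and a function $\mathrm{err}(D,y)$ of a distribution $D$ on $Z$ and an answer $y\in Y$, such that
$$|\mathrm{err}(D,y)-\mathrm{err}(D',y)|\le\|D-D'\|_1,\tag{1}$$
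$$\mathrm{err}(D,y)\le \mathbb E_{z\sim D^s}[\mathrm{err}(\hat z,y)]+a/s\quad\text{for all }s\ge1.\tag{2}$$
A *query* of this type on a universe $\mathcal X$ is any map $\phi:\mathcal X\to Z$. None of our bounds depends on $|Z|$ or $|Y|$, so continuous problems can be discretized as finely as desired. The definition covers the three families of [BNS+16].

- **Statistical queries and risk minimization.** Take the error $|y-\mathbb E_Dz|$, or the excess risk of $y$ under any loss with values in $[0,1]$. These errors are convex in $D$, so $a=0$.
- **Minimization queries.** Let $L:Z^a\times Y\to\mathbb R$ have sensitivity $1/a$, and put $\mathrm{err}(D,y)=\mathbb E_{z\sim D^a}[L(z,y)-\min_{y'}L(z,y')]$. A coupling gives (1). For (2), note that $a$ draws from $s$ records contain at most $a^2/(2s)$ repeats in expectation, and replacing a repeat by a fresh draw costs at most $2/a$.
- **Low-sensitivity queries.** For $q$ of sensitivity $1/a$, the same argument applies to $|y-\mathbb E_{D^a}q|$.

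### 2.2 Mechanisms for Adaptive Queries

A mechanism holds $x\in\mathcal X^n$. In each of $k$ rounds, an analyst who has seen the earlier answers picks a type from $\mathcal T$ and a query $\phi_j$, and receives an answer $y_j$.

The mechanism is *$(\alpha,\beta)$-accurate on the population* if, for every analyst and every distribution $P$, with $x\sim P^n$, we have $\max_j\mathrm{err}(\phi_j(P),y_j)\le\alpha$ with probability at least $1-\beta$. It is *$(\alpha,\beta)$-accurate on its sample* if this holds for every fixed $x$ with $\hat x$ in place of $P$. We say that *$n$ samples suffice at accuracy $\alpha$* if every finite $\mathcal X$ admits a mechanism that is $(\alpha,1/3)$-accurate on the population.

### 2.3 Differential Privacy

Distributions $p,q$ are *$(\varepsilon,\delta)$-close* if $p(E)\le e^\varepsilon q(E)+\delta$ for all events $E$, and vice versa. A mechanism is *$(\varepsilon,\delta)$-differentially private* if, for every analyst, its transcripts on datasets differing in one record are $(\varepsilon,\delta)$-close. This is called max-KL stability in [BNS+16].

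**Theorem 2.1** ([BNS+16, Theorem 7.2]). *Let $\varepsilon<1/3$, $\delta<\varepsilon/4$ and $N\ge\varepsilon^{-2}\ln(4\varepsilon/\delta)$. If an $(\varepsilon,\delta)$-private algorithm run on $x\sim P^N$ outputs a $\Delta$-sensitive function $q$, then $|q(x)-\mathbb E_{P^N}q|<18\varepsilon\Delta N$ except with probability $\delta/\varepsilon$.*

Apply this to the function $x\mapsto\mathrm{err}(\phi_j(\hat x),y_j)$ for the round of largest population error. By (1) and (2), a private mechanism that is $(\alpha,\beta)$-accurate on its sample is $(\alpha+36\varepsilon+a/N,\ \beta+\delta/\varepsilon)$-accurate on the population.

Unmarked norms are Euclidean, and $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|$. Its square is jointly convex, and $\mathrm{TV}^2\le H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. We use the Efron–Stein inequality in the following form: for a function $f$ of independent variables, $\mathrm{Var}(f)\le\sum_i\mathbb E\|f-f_i\|^2$ whenever each $f_i$ ignores the $i$-th variable.

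The next lemma is a version of the standard martingale argument for composition [DRV10].

**Lemma 2.2.** *Let $P,Q$ be laws of a finite sequence of discrete steps. Call a history* shared *if it has positive probability under both. Suppose that after each shared history of length $s$, the laws $p,q$ of the next step are $(\varepsilon_0,\delta_s)$-close. Let $\Sigma$ be the sum of $H^2(p,q)$ over the shared prefixes of the sequence. Then for $1\le\theta\le1/(4\varepsilon_0)$, all $\varepsilon,\sigma>0$ and all events $E$,*
$$P(E)\le e^\varepsilon Q(E)+e^{10\theta^2\sigma-\theta\varepsilon}+P(\Sigma>\sigma)+\frac2{\varepsilon_0}\sum_s\delta_s .$$

*Proof.* Call an outcome *tame* if $\ell=\ln(p/q)\le2\varepsilon_0$. By closeness, the other outcomes have $p$-probability at most $\delta_s/(1-e^{-\varepsilon_0})\le2\delta_s/\varepsilon_0$. On tame outcomes, with $u=\sqrt{q/p}$, Taylor's theorem gives
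$$e^{\theta\ell}=u^{-2\theta}\le1+2\theta(1-u)+9\theta^2(1-u)^2 .$$
The right side is always positive, and its $p$-expectation is at most $1+10\theta^2H^2(p,q)$. Hence $\exp(\theta\sum\ell-10\theta^2\sum H^2)$, set to zero after an outcome that is not tame, is a supermartingale under $P$. By Markov's inequality, the event that all outcomes are tame, $\Sigma\le\sigma$ and $\sum\ell>\varepsilon$ has probability at most $e^{10\theta^2\sigma-\theta\varepsilon}$. ∎

## 3 From Accuracy to Concentrated Kernels

**Definition 3.1.** An *$(m,v,\alpha)$-kernel* for a type maps each $z\in Z^m$ to a distribution $A(z)$ on $Y$ such that, for every $D$ and independent $z,z'\sim D^m$,
$$\mathrm{cost}(A,D):=\mathbb E\,H^2(A(z),A(z'))+\Pr_{z,\ y\sim A(z)}[\mathrm{err}(D,y)>\alpha]\le v .$$

**Lemma 3.2.** *Let $\eta\in(0,1/2]$. If $n$ samples suffice for $k$ queries of a type of order at most $n$ at accuracy $\alpha$, then the type has an $(n,v,\alpha+\eta)$-kernel with $v=O(n\ln(kn/\eta)/k)$.*

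The one-time pads and the blocking of suspected users below come from [HU14, SU15]. We replace their fingerprinting codes by posterior probabilities.

*Proof.* The cost is convex and continuous on the compact convex set of maps $A$. By the minimax theorem and compactness, it suffices to find, for each finitely supported prior $\pi$ on distributions, a map with average cost at most $v$.

Let $W=\lceil(100kn/\eta)^2\rceil$, view $Z$ as a cyclic group, and take $\mathcal X=[W]\times Z^k$. Give each user $u\in[W]$ a uniformly random key $s_u\in Z^k$, and let $P$ be uniform on the pairs $(u,s_u)$. Let $S\in[W]^n$ list the sampled users.

In round $j$ the analyst draws $D_j\sim\pi$ and independent values $V_j(u)\sim D_j$. It forms $\tilde V_j$ by replacing the values of *blocked* users with $0$, and asks
$$\phi_j(u,s)=s_j+\big(\tilde V_j(u)-s_{u,j}\big).$$
The history $\tau$ consists of the earlier triples $(D_l,V_l,y_l)$. A user is blocked permanently once $\Pr[u\in S\mid\tau]>1/k$. This rule is well defined by induction on the round.

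For $u\notin S$, the shift $\tilde V_j(u)-s_{u,j}$ is fresh uniform noise. So, given $\tau,S,D_j,V_j$, the law of $y_j$ has the form $A_{\tau,S}(V_j|_S)$. The map $A_{\tau,S}$ ignores blocked users, and we let it read only the first occurrence of a repeated user.

*Accuracy.* The posteriors are martingales that start at most at $n/W$. By the maximal inequality, at most $kn$ users are blocked in expectation. So at most $10kn$ are blocked with probability at least $0.9$.

Let $V'_j$ be $V_j$ with its entries on $S$ redrawn. Given $D_j$, it is an i.i.d. sample independent of $y_j$. By (1), (2) and McDiarmid's inequality, except with probability $ke^{-\eta^2W/8}<0.05$, every round satisfies
$$\mathrm{err}(D_j,y_j)\le\mathrm{err}(\hat V'_j,y_j)+n/W+\eta/2 .$$
When at most $10kn$ users are blocked, $\|\hat V_j'-\phi_j(P)\|_1\le22kn/W$. Say that round $j$ *fails* if $\mathrm{err}(D_j,y_j)>\alpha+\eta$. With probability at least $2/3-0.15>1/2$, no round fails.

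*Concentration.* Fix a history $\tau$ before round $j$, and let $I_j(\tau)$ be the conditional mutual information between $S$ and $(D_j,V_j,y_j)$. Draw $S,S'$ independently from the posterior. The pair $(D_j,V_j)$ is independent of $S$. So $H^2\le\mathrm{KL}$ and the triangle inequality give
$$\mathbb E\,H^2\big(A_{\tau,S}(V_j|_S),A_{\tau,S'}(V_j|_{S'})\big)\le4I_j(\tau).$$
The lists $S,S'$ share an unblocked user with probability at most $n/k$. Otherwise the two distributions are independent given $S,S',D_j$. For independent vectors $X,X'$ we have $\mathrm{Var}(X)\le\mathbb E\|X-X'\|^2$. The first term of the cost is twice such a variance, so
$$\mathbb E_{S}\mathbb E_{D\sim\pi}\,\mathrm{cost}(A_{\tau,S},D)\le8I_j(\tau)+2n/k+\Pr[\text{round }j\text{ fails}\mid\tau].$$

Integrate this over histories with no earlier failure, which have probability at least $1/2$, and sum over $j$. The last terms total at most $1$, and $\sum_j\mathbb E\,I_j\le n\ln W$ by the chain rule. Hence some $A_{\tau,S}$ has average cost at most $2(8n\ln W+2n+1)/k$. ∎

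## 4 From Concentrated Kernels to Privacy

**Theorem 4.1 (Main Technical Theorem).** *There is an absolute constant $C$ with the following property. Let $r\ge1$ be an integer, let $\varepsilon,\delta,\eta\in(0,1/2]$, and put $\Lambda=2^r\ln(kN/\delta)/(\varepsilon\eta)$. Suppose every type in $\mathcal T$ has order at most $m$ and has an $(m,v,\alpha)$-kernel. If $v\le1/(C\ln(kN/\delta))$ and*
$$N\ge\Lambda^{C2^r}\Big(m+m(kv)^{1/(r+1)}+\sqrt{kmv}+\sqrt k\Big),$$
*then some mechanism with $N$ samples is $(\varepsilon,\delta)$-private and $(\alpha+\eta,\delta)$-accurate on its sample for $k$ adaptive queries from $\mathcal T$.*

Choose large constants $C_1$, then $C_2$, then $C$. Set
$$t=\lceil C_1\ln(kN/\delta)\rceil,\qquad K=\lceil\Lambda^{C_2}\rceil,\qquad \kappa_1=1,\qquad\kappa_{l+1}=K\kappa_l^2,\qquad\Gamma=\kappa_{r+1}=K^{2^r-1},$$
$$\Omega=\max\{1,(kv)^{1/(r+1)},\sqrt{kv/m}\},\qquad q_1=\frac1{1+6\Gamma\Omega},\qquad q_2=\frac1{4\Gamma},\qquad q=q_1q_2,$$
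$$b=4t^2m\Gamma,\qquad w=v/\Gamma .$$
The hypotheses give
$$tv\le10^{-4},\qquad kv/\Omega\le N/K,\qquad b\le qN/K,\qquad t\sqrt k/\eta\le N/K.\tag{3}$$

We call the indices in $[N]$ *users*. In the next two subsections we fix a query $\phi$ and its kernel $A$.

### 4.1 Smoothing the Kernel

For $U\subseteq[N]$, let $D_U$ be the empirical distribution of the values $(\phi(x_i))_{i\in U}$ together with $b$ copies of a fixed element of $Z$. Define $G(U)\in\mathbb R_{\ge0}^Y$ by
$$G(U)=\mathbb E\Big[\min_{l\le t}\sqrt{A(z^l)}\Big],$$
where $z^1,\dots,z^t\sim D_U^m$ are independent and the minimum is coordinatewise. The minimum plays the role of agreement among many runs in [GKM21].

**Lemma 4.2.** *For every $U$:*

1. *$0.99\le\|G(U)\|\le1$, and the restriction of $G(U)$ to $\{y:\mathrm{err}(D_U,y)>\alpha\}$ has norm at most $0.01$.*
2. *$\sum_{i\in U}\|G(U)-G(U-i)\|^2\le w$.*
3. *If $U,U'$ differ by one user, then $G(U)\le e^{1/\Gamma}G(U')+\rho$ coordinatewise, for some $\rho\ge0$ with $\|\rho\|\le2^{1-t}$.*

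*Proof.* Let $g$ denote the minimum and let $\mu=\mathbb E\sqrt{A(z^1)}$. Since $\mathrm{Var}(\sqrt A)\le v/2$, we have $\|\mu\|^2\ge1-v/2$ and $\mathbb E\|g-\mu\|^2\le tv/2$. Also $G(U)\le\mu$ and $\mu_y^2\le\mathbb E\,A(z^1)_y$. Part 1 follows from (3).

For part 2, the $tm$ draws are made from $s=|U|+b$ slots. Put
$$\xi_i=\frac{\mathbf 1[\text{slot }i\text{ is never drawn}]}{(1-1/s)^{tm}}-1 .$$
Then $G(U-i)-G(U)=\mathbb E[(g-\mu)\xi_i]$. The Gram matrix of the $\xi_i$ has equal diagonal entries, at most $4tm/s$, and equal nonpositive off-diagonal entries. Its norm is therefore at most $8tm/b$. So the sum in part 2 is at most $(8tm/b)(tv/2)=w$.

For part 3, write $G(U)_y=\int_0^1p_u^t\,du$, where $p_u=\Pr[\sqrt{A(z^1)_y}>u]$. The corresponding probability $p'_u$ for $U'$ satisfies $|p_u-p_u'|\le m/b$. If $p_u\ge1/2$, then $p_u^t\le e^{4tm/b}(p'_u)^t$. Otherwise $p_u^t\le2^{1-t}p_u$. Take $\rho=2^{1-t}\mu$. ∎

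### 4.2 Subsamples That Avoid Banned Sets

Let $\mathcal B$ be a family of nonempty *banned* sets of users. A set is *free* if it contains no banned set. Two users are *adjacent* if they share a banned set. Call $\mathcal B$ *admissible* if every user is adjacent to at most $\Gamma$ others and at most $N/K$ users lie in banned sets.

For graphs, the following measure is Shearer's [She85, SS05]. See [GMP+24] for closely related results on hypergraphs. We include the usual inductive proof.

**Lemma 4.3.** *If $\mathcal B$ is admissible and $0<p\le1/(4\Gamma)$, there is a unique distribution $\nu_p$ on sets $U\subseteq[N]$ such that*
$$\Pr[I\subseteq U]=p^{|I|}\,\mathbf 1[I\text{ is free}]\quad\text{for all }I.\tag{4}$$
*It satisfies $\nu_p(S+u)\le4p\,\nu_p(S)$ for $u\notin S$.*

*Proof.* For disjoint $S,W$, let $\Xi(S,W)$ be the sum of $(-p)^{|J|}$ over those $J\subseteq W$ for which $S\cup J$ is free. By Möbius inversion, (4) is equivalent to $\nu_p(S)=p^{|S|}\Xi(S,S^c)$. We show by induction on $|W|$ that, for free $S$ and $u\in W$,
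$$0<(1-2p)\,\Xi(S,W-u)\le\Xi(S,W)\le\Xi(S,W-u).$$
We have $\Xi(S,\emptyset)=1$ and $\Xi(S,W)=\Xi(S,W-u)-p\,\Xi(S+u,W-u)$. The last term vanishes unless $S+u$ is free. In that case, let $W'$ be $W-u$ with the neighbors of $u$ removed. By induction,
$$0<\Xi(S+u,W-u)\le\Xi(S+u,W')=\Xi(S,W')\le(1-2p)^{-\Gamma}\,\Xi(S,W-u)\le2\,\Xi(S,W-u).$$
This completes the induction. It also gives $\nu_p(S+u)\le\frac{2p}{1-2p}\nu_p(S)$. ∎

Three facts follow from uniqueness in (4).

- The restriction of $\nu_p$ to a set of users is the same measure for the banned sets inside that set.
- Restrictions to disjoint sets with no adjacencies between them are independent.
- If $U_1$ contains each user independently with probability $q_1$, and $U_2\sim\nu_{q_2}$ is independent of $U_1$, then $U_1\cap U_2\sim\nu_q$.

Define
$$F(S)=\mathbb E_{U\sim\nu_q}G(U\cap S),\qquad F=F([N]),\qquad\partial_TF=\sum_{J\subseteq T}(-1)^{|J|}F([N]\setminus J).$$
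The vector $\partial_TF$ measures the interaction of the users in $T$.

**Lemma 4.4.** *If $\mathcal B$ is admissible, then:*

1. *$\partial_TF=0$ whenever $T$ is not free.*
2. *$\sum_{T\ne\emptyset}(\Gamma\Omega)^{|T|}\|\partial_TF\|^2\le w$.*
3. *The restriction of $F$ to $\{y:\mathrm{err}(\phi(\hat x),y)\le\alpha+\eta/2\}$ has norm at least $0.9$.*

*Proof.* Write $G(U)=\sum_{I\subseteq U}g_I$ by Möbius inversion. By (4), $\partial_TF$ is the sum of $q^{|I|}g_I$ over free $I\supseteq T$. This proves part 1.

For part 2, let $\bar G(U_1)=\mathbb E_{U_2}G(U_1\cap U_2)$. By Jensen's inequality, $\bar G$ also satisfies Lemma 4.2(2). Efron–Stein then gives $\mathrm{Var}(\bar G)\le w$. The variables $\chi_i=1-\mathbf 1[i\notin U_1]/(1-q_1)$ are independent, with mean zero and variance $1/(6\Gamma\Omega)$. Moreover $\partial_TF=\mathbb E[\bar G\prod_{i\in T}\chi_i]$. Part 2 now follows from Bessel's inequality.

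For part 3, we first show that $\|F\|^2\ge0.9$. There are at most $N(e\Gamma)^t$ connected sets of $t$ users. So, except with probability $N(e\Gamma q_1)^t\le N2^{-t}$, every component of the graph induced on $U_1$ has at most $t$ users.

Condition on such a $U_1$. Then $U=U_1\cap U_2$ is independent across components. For $u$ in a component $J$, let $U_u$ be $U$ with the members of $J$ smaller than $u$ removed. Deleting one user at a time gives
$$\|G(U)-G(U\setminus J)\|^2\le t\sum_{u\in J}\|G(U_u)-G(U_u-u)\|^2 .$$
By Lemma 4.3 on the ground set $U_1$,
$$\Pr[U_u=S]\le(1+4q_2)^t\Pr[U=S]\le e\Pr[U=S].$$
Efron–Stein and Lemma 4.2(2) bound the conditional variance of $G(U)$ by $etw$. Hence $\mathrm{Var}(G(U))\le w+etw+N2^{-t}\le0.05$, and $\|F\|^2\ge0.99^2-0.05\ge0.9$.

Next we compare $D_U$ with an i.i.d. sample. Users outside all banned sets enter $U$ independently. So $U$ can be coupled to a set $U^*$ that contains each user independently with probability $q$, with $\mathbb E|U\triangle U^*|\le2qN/K$.

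Let $s=\lceil qN\rceil$ and draw $s$ independent uniform users. Given their sizes, $U^*$ and the set of drawn users are both uniform, so we can couple them to be nested. Then $U^*$ and the multiset of draws differ in $O(\sqrt s+s^2/N)$ elements in expectation. Let $z$ list the values of the draws. By (3), $\mathbb E\|D_U-\hat z\|_1=O(1/K)$.

For fixed $y$, the variable $\mathrm{err}(\hat z,y)$ has variance $O(1/s)$ by (1), and mean at least $\mathrm{err}(\phi(\hat x),y)-m/s$ by (2). Therefore
$$\mathbb E\big(\mathrm{err}(\phi(\hat x),y)-\mathrm{err}(D_U,y)\big)_+=O(1/K).$$
If $\mathrm{err}(\phi(\hat x),y)>\alpha+\eta/2$, Markov's inequality gives $\Pr[\mathrm{err}(D_U,y)\le\alpha]\le0.01$. For such $y$, Cauchy–Schwarz gives
$$F_y\le\mathbb E\big[G(U)_y\,\mathbf 1[\mathrm{err}(D_U,y)>\alpha]\big]+0.1\sqrt{\mathbb E\,G(U)_y^2}.$$
By Lemma 4.2(1), these coordinates together have norm at most $0.11$. The remaining ones have norm at least $\sqrt{0.9-0.11^2}>0.9$. ∎

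### 4.3 The Mechanism

Let $\lambda=2rt$ and $h_0(p)=1/(1+e^{-\lambda(p-3/2)})$. Let $h(p)$ equal $0$ for $p\le1$, equal $h_0(p)$ for $1<p<2$, and equal $1$ for $p\ge2$.

> **Input:** $x\in\mathcal X^N$. Start with $\mathcal B=\emptyset$. For $j=1,\dots,k$:
>
> 1. Receive $\phi_j$, and form $F_j$ from its kernel and the current $\mathcal B$.
> 2. Output $y$ with probability proportional to $\psi_y^2$, where
> $$\psi_y=(F_j)_y\exp\Big(-\tfrac t\eta\big(\mathrm{err}(\phi_j(\hat x),y)-\alpha-\tfrac\eta2\big)_+\Big).$$
> 3. Update the counters
> $$c_T=\Gamma^{|T|}\sum_{l\le j}\|\partial_TF_l\|^2,\qquad s_T=\sum_{T'\supseteq T,\ |T'|\le r}c_{T'},\qquad p_T=\kappa_{|T|}s_T .$$
> 4. For each $T\notin\mathcal B$ with $1\le|T|\le r$, independently add $T$ to $\mathcal B$ with probability $h(p_T)$.

The family $\mathcal B$ is never published.

**Claim 4.5.** *At all times, $\mathcal B$ is admissible, every $p_T$ is at most $3$, and $\sum_{|T|=r+1}c_T\le1$.*

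*Proof.* We use induction on the round. Lemma 4.4(2) gives $\sum_{T\neq\emptyset}\Omega^{|T|}c_T\le kw$. Since $\Omega^{r+1}\ge kv$, the last assertion follows.

A set that is not banned starts the round with $p_T<2$, and $p_T$ grows by at most $\kappa_rw\le1$. Once $T$ is banned, $p_T$ never changes again, by Lemma 4.4(1). So $p_T\le3$.

Every banned set has $p_T>1$. Hence a user $u$ lies in at most
$$\sum_{T\ni u}p_T\le2^r\kappa_rs_{\{u\}}\le3\cdot2^r\kappa_r$$
banned sets, and has at most $3r2^r\kappa_r\le\Gamma$ neighbors. Likewise, the number of users in banned sets is at most $r\sum_Tp_T\le r2^r\kappa_rkw/\Omega\le N/K$, by (3). ∎

By Lemma 4.4(3), $\|\psi\|\ge0.9$ in every round. An answer with sample error above $\alpha+\eta$ is therefore output with probability at most $2e^{-t}$ per round. This proves the accuracy assertion of Theorem 4.1.

### 4.4 Privacy

Fix a dataset $x$, a user $i$ and, without loss of generality, a deterministic analyst. The *reference run* is the same mechanism, with the same parameters, on the users $[N]-i$. It does not depend on $x_i$, and the preceding arguments show that it is well defined. It suffices to show that the answers in the real and reference runs are $(\varepsilon/2,\delta/3)$-close, since $(1+e^{\varepsilon/2})/3<1$.

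Call a step *visible* if it is an answer, or the coin for a set $T\not\ni i$. Let $P$ be the law of all steps of the real run. Let $Q$ be the law in which visible steps follow the reference run and the other steps follow the real rule, with an arbitrary choice after histories that are impossible under $P$. The visible part of $Q$ is exactly the reference run.

Consider a shared history, and mark reference quantities with a superscript $0$. The restriction of $\nu_q$ to $[N]-i$ does not depend on the banned sets that contain $i$. Consequently
$$F_j^0=F_j([N]-i),\qquad\partial_TF_j^0=\partial_TF_j-\partial_{T+i}F_j\quad(T\not\ni i).\tag{5}$$

**Claim 4.6.** *Along a shared history there are numbers $d_T$, nondecreasing in time, such that $|p_T-p_T^0|\le d_T$ for all $T\not\ni i$ with $1\le|T|\le r$, and $\sum_Td_T^2=O(2^r/K)$.*

*Proof.* Define $s_T^+$ like $s_T$, but with $r+1$ in place of $r$. Claim 4.5 gives $s^+_{\{i\}}\le4$. Fix $T$ of size $l$. Let $X$ list the vectors $(\kappa_l\Gamma^{|T'|})^{1/2}\partial_{T'}F_j$, over all rounds so far and all $T'\supseteq T$ with $i\notin T'$ and $|T'|\le r$. Let $X'$ be the same list with $\partial_{T'+i}$ in place of $\partial_{T'}$. By (5),
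$$p_T=\kappa_ls_{T+i}+\|X\|^2,\qquad p_T^0=\|X-X'\|^2,\qquad\|X'\|^2=\frac{\kappa_l}{\Gamma}s^+_{T+i}\le\frac{s^+_{T+i}}K\le1 .$$
Since $\|X\|^2\le3$, we may take
$$d_T=\kappa_ls_{T+i}+5\sqrt{s^+_{T+i}/K}.$$
If $l=r$, then $s_{T+i}=0$. Otherwise $s_{T+i}\le3/\kappa_{l+1}$, so $(\kappa_ls_{T+i})^2\le3s_{T+i}/K$. In both cases $d_T^2\le56\,s^+_{T+i}/K$. Finally, $\sum_Ts^+_{T+i}\le2^rs^+_{\{i\}}$. ∎

*The coins.* By Claim 4.6 and the choice of $K$, we have $\lambda d_T\le K^{-1/3}$. The functions $\ln h_0$ and $\ln(1-h_0)$ are $\lambda$-Lipschitz, $h_0'=\lambda h_0(1-h_0)$, and $|h-h_0|\le e^{-rt}$. The two laws of the coin for $T$ are therefore $(K^{-1/3},4e^{-rt})$-close, and their squared Hellinger distance is
$$O\big(\lambda^2d_T^2\min\{h(p_T),h(p^0_T)\}+e^{-rt}\big).$$

The coin for $T$ is tossed only until its first success. Under either law, its success probabilities thus sum to more than $\lambda+1$ with probability at most $e^{-\lambda}$. There are at most $N^r$ sets. So, except with probability $N^re^{-\lambda}$, the coins contribute $O(\lambda^32^r/K+kN^re^{-rt})$ to the sum $\Sigma$ of Lemma 2.2.

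*The answers.* Removing user $i$ changes each sample error by at most $2/N$. By (5),
$$\|\psi-\psi^0\|\le\|\partial_{\{i\}}F_j\|+2t/(\eta N).$$
In particular, both vectors have norm at least $1/2$. The Hellinger distance between the two answer laws is the distance between the normalized vectors, which is at most $4\|\psi-\psi^0\|$. Since $c_{\{i\}}\le3$, condition (3) shows that the answers contribute $O(1/K)$ to $\Sigma$.

Averaging Lemma 4.2(3) over $U$ gives $\psi\le e^{3/K}\psi^0+\rho$ with $\|\rho\|\le2^{1-t}$, and the same bound holds with $\psi,\psi^0$ exchanged. Taking norms over an event and over all of $Y$ shows that the answer laws are $(12/K,O(2^{-t}))$-close.

*Conclusion.* The remaining steps have identical laws. Apply Lemma 2.2 in both directions with
$$\varepsilon_0=K^{-1/3},\qquad\sigma=K^{-1/2},\qquad\theta=2t/\varepsilon\le K^{1/4}/4,$$
and with $\varepsilon/2$ in place of $\varepsilon$. Since $K\le N$, the additive term is
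$$e^{1-t}+N^re^{-\lambda}+O\big(K^{1/3}k(2^{-t}+N^re^{-rt})\big)=O(kN^22^{-t})\le\delta/3 .$$
This completes the proof of Theorem 4.1. ∎

## 5 Applications

### 5.1 The Converse to the Transfer Theorem

*Proof of Theorem 1.1.* Apply Lemma 3.2 with slack $\eta/2$ to each type in $\mathcal T$. We obtain kernels with $m=n$ and $kv=O(n\log n)$, so $v=O(1/\log^3n)$. For $N\le n^2$ we have $\ln(kN/\delta)=O(\log^2n)$, so Theorem 4.1 applies with slack $\eta/2$.

Take $r=\lfloor\frac12\log_2\log n\rfloor$. Then $\Lambda^{C2^r}=\exp(O(\sqrt{\log n}\,\log\log n))$, and the other factor in the bound on $N$ is $O(n^{1+1/(r+1)}\log n)$. Their product is $n^{1+O(1/\log\log n)}$. ∎

Combining this with Theorem 2.1 gives a consequence that does not mention privacy.

**Corollary 5.1.** *Under the hypotheses of Theorem 1.1, a mechanism with $n^{1+o(1)}$ samples is $(\alpha+\eta,\,n^{-\Omega(\log n)})$-accurate on both its sample and the population.*

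### 5.2 Replicable Algorithms

An algorithm is *$\rho$-replicable* if, for every distribution, two runs with the same coins and independent samples agree with probability at least $1-\rho$ [ILPS22].

**Corollary 5.2.** *Fix $\varepsilon,\eta$, let $s=R+\sqrt{kR}$ be large, and let $\rho=1/\log^3s$. Suppose each type in $\mathcal T$ has order at most $R$ and has a $\rho$-replicable algorithm with $R$ samples whose error exceeds $\alpha$ with probability at most $\rho$. Then $s^{1+o(1)}$ samples suffice to answer $k$ adaptive queries $(\varepsilon,\delta)$-privately and $(\alpha+\eta,\delta)$-accurately on the sample, where $\delta=s^{-\log s}$. If $k\ge R^{1+c}$ for a constant $c>0$, then $\sqrt{kR}\cdot\mathrm{polylog}(k)$ samples suffice.*

*Proof.* Since $H^2\le2\,\mathrm{TV}$, the algorithm is an $(R,3\rho,\alpha)$-kernel. Apply Theorem 4.1 with $r=\lfloor\frac12\log_2\log s\rfloor$. For the last statement, take a constant $r$ such that $k^{1/(r+1)}\le\sqrt{k/R}$. ∎

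## 6 The Limits of Stateless Mechanisms

Theorem 1.2 is the case $k=M$ of the following result.

**Theorem 6.1.** *There is a constant $\gamma>0$ such that, for every large $M$, some type of minimization query has the following properties for all $M\le k\le M^2$.*

1. *A $(\gamma/200,M^{-\log M})$-private mechanism with $\sqrt{kM}\cdot M^{o(1)}$ samples is $(\gamma/2,1/10)$-accurate on the population for $k$ queries.*
2. *Every stateless $(1,1/10)$-private mechanism with this accuracy uses at least $M\sqrt k/10$ samples.*

### 6.1 The Query Type

The geometry we use is the $\mathbb Z_2$-homology cover of a graph of large girth. Arzhantseva, Guentner and Špakula [AGS12] used it to separate coarse embeddability from coarse amenability.

Let $V=\lfloor200\gamma M\rfloor$, and take a finite 3-regular graph of girth greater than $2V$. Color its edges with $M$ colors so that
$$\text{every connected set of }j\le V\text{ edges has at least }0.9j\text{ colors.}\tag{6}$$
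Such a coloring exists for small $\gamma$. Under a random coloring, a given set fails with probability at most $2^j(200\gamma)^{j/10}\le200^{-j}$. Each edge lies in at most $(4e)^j$ connected sets of size $j$. The Lovász Local Lemma therefore applies with weights $100^{-j}$.

Fix a vertex $o$. Let $Y$ consist of the edge sets $y$ whose set of odd-degree vertices is $\{o\}\triangle\{u\}$ for some vertex $u$, called the *head* of $y$. For $y,y'\in Y$, the set $y\triangle y'$ either contains a cycle or is a path between the two heads.

Let $y_c$ be the set of edges of $y$ with color $c$. Let $Z$ consist of all pairs $(c,y_c)$, and let $D_y$ be uniform on the $M$ pairs belonging to $y$. Write $d(y,y')=M\cdot\mathrm{TV}(D_y,D_{y'})$, which is the number of colors in $y\triangle y'$. By (6),
$$d(y,y')<0.9V\ \Longrightarrow\ y\triangle y'\text{ is a path with at most }d(y,y')/0.9\text{ edges.}\tag{7}$$

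The loss is $L(z,y)=\min\{\gamma,\mathrm{TV}(\hat z,D_y)\}$ on $a$ records, where $a$ is a large constant times $M\log M$.

For any $D$, define $x_D(c,s)=\min\{1,M\cdot D(c,s)\}$ and
$$f(y)=\sum_cx_D(c,y_c)=M\big(1-\mathrm{TV}(D,D_y)\big),\qquad\mathrm{opt}=\min_y\mathrm{TV}(D,D_y).$$
A sample $z$ of size $O(M\xi^{-2}\log(M/\xi))$ from $D$ satisfies
$$\|x_{\hat z}-x_D\|_\infty\le\xi\quad\text{with probability at least }1-\xi.\tag{8}$$
To see this, merge the atoms lighter than $\xi/(4M)$ into $O(M/\xi)$ groups of mass at most $\xi/(2M)$, and apply a Chernoff bound to each group and each remaining atom. In particular, $\mathrm{err}(D,y)$ is within $\gamma/100$ of $\min\{\gamma,\mathrm{TV}(D,D_y)\}-\min\{\gamma,\mathrm{opt}\}$.

### 6.2 The Upper Bound

Define the *slope* of $y$ by $\sigma(y)=\max_{y'\ne y}(f(y')-f(y))_+/d(y,y')$. Note that $\mathrm{TV}(D,D_y)\le\mathrm{opt}+\sigma(y)$.

**Lemma 6.2.** *If $\mathrm{opt}\le2\gamma$, then at most $M$ elements of $Y$ have slope at most $\gamma$.*

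*Proof.* Let $y^*$ be optimal, and suppose $\sigma(y)\le\gamma$. Then $d(y,y^*)\le5\gamma M$. By (7), $y\triangle y^*$ is a path of at most $6\gamma M$ edges that starts at the head of $y^*$. By the girth bound, all these paths lie in one rooted tree.

Call a color $c$ *spoiled* if $x_D(c,y^*_c)<2/3$, or if $x_D(c,s)>1/3$ for some $s\ne y_c^*$. Since $\sum x_D\le M$ and $f(y^*)\ge(1-2\gamma)M$, at most $12\gamma M$ colors are spoiled. Call an edge of the tree *dull* if its color is spoiled or occurs earlier on its path from the root.

Consider a suffix of the path $y\triangle y^*$ with $j$ edges, of which $j'$ are dull. Let $y'$ be the symmetric difference of $y$ with this suffix. The color of each edge that is not dull contributes at least $1/3$ to $f(y')-f(y)$. Every other color of the suffix contributes at least $-1$. Hence $(j-j')/3-j'\le\gamma j$, so $j'\ge j/5$.

Now form the union of the paths one at a time. Each path adds a suffix, so at least a fifth of the edges of the union are dull. A union of $J$ edges thus has at most $0.8J+12\gamma M$ colors. If $J\le V$, then (6) forces $J\le120\gamma M$. Adding the next path keeps the size at most $126\gamma M\le V$, so the bound persists. Each $y$ is determined by its endpoint in the union. ∎

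*Proof of Theorem 6.1(1).* Give $y\in Y$ the score $\max\{\sigma(y),\mathrm{opt}-\gamma\}$. Give an extra symbol $\bot$, which stands for a fixed answer, the score $(\gamma-\mathrm{opt})_+$. These scores have four properties.

- They are 2-Lipschitz in $x_D$ under the supremum norm.
- The least score is $0$.
- At most $M+1$ elements have score at most $\gamma$, by Lemma 6.2.
- An element of score at most $\gamma/9$ has error at most $\gamma/8$.

The kernel computes the scores from a sample as in (8). It picks $\theta$ uniformly from $[\gamma/20,\gamma/10]$ and outputs a uniformly random element of score at most $\theta$.

Let $B(\theta)$ count the elements whose true score is at most $\theta$. When two samples satisfy (8), both candidate sets lie between the true sublevel sets at $\theta-2\xi$ and $\theta+2\xi$. The two output laws are then at total variation distance at most
$$\mathbb E_\theta\ln\frac{B(\theta+2\xi)}{B(\theta-2\xi)}\le\frac{80\xi}{\gamma}\ln(M+1).$$
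With $\xi=1/\log^5M$ we obtain an $(M\,\mathrm{polylog}\,M,\ O(1/\log^4M),\ \gamma/8)$-kernel. Apply Theorem 4.1 with $\eta=\gamma/8$ and $r=\lfloor\frac12\log_2\log M\rfloor$, and then Theorem 2.1. ∎

### 6.3 The Lower Bound

*Proof of Theorem 6.1(2).* Take $\mathcal X=Z$ and ask the identity query $k$ times. Suppose one answer has laws at total variation distance $\Delta$ on two neighboring datasets. Then the $k$ independent answers have laws at distance at least $1-e^{-k\Delta^2/2}$. Privacy bounds this distance by $0.7$, so $\Delta\le2/\sqrt k$.

Join $y$ to $y\triangle\{e\}$ for each edge $e$ at its head. This makes $Y$ a 3-regular graph in which neighbors have $d=1$. Let $Q_y$ be the law of one answer on $N$ samples from $D_y$. Coupling the samples gives, for neighbors $y,y'$,
$$\|Q_y-Q_{y'}\|_1\le4N/(M\sqrt k).$$

For an answer $u\in Y$, let $g_u(y)=Q_y(u)\,\mathbf 1[\mathrm{err}(D_y,u)\le\gamma/2]$. On the support of $g_u$ we have $d(y,u)<\gamma M$. By (7), this support induces a forest. Every subset $S$ of the support therefore has at least $3|S|-2|S|=|S|$ boundary edges. Integrating over level sets gives
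$$\sum_{\{y,y'\}\text{ an edge}}|g_u(y)-g_u(y')|\ge\sum_yg_u(y).$$

Sum over $u$. By accuracy, the right side is at least $0.9|Y|$. Each of the $1.5|Y|$ edges contributes at most $\|Q_y-Q_{y'}\|_1+0.2$ to the left side. Hence $4N/(M\sqrt k)\ge0.4$. ∎
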